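# A Short Proof of the Closure Theorems for M-convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

M-convex functions on constant-parity jump systems are discrete convex functions defined by a simultaneous exchange axiom. Kobayashi, Murota, and Tanaka proved that splitting, aggregation, convolution, composition, and transformation by networks with convex arc costs preserve this class, as long as the value $-\infty$ does not occur. Their proof rests on a long case analysis for the aggregation of two variables.

This paper gives a short, self-contained proof of the same theorems. A function with a nonempty finite effective domain is shown to be M-convex exactly when its minimizers, under every separable convex perturbation, are connected by steps of $\ell_1$-length two. This property is easily seen to survive the addition of one arc of unit capacity. Arbitrary networks and unbounded domains follow by iteration and a limit.

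## 1 Introduction

Jump systems, due to Bouchet and Cunningham [2], are sets of integer points that include matroids, delta-matroids, and the degree sequences of the subgraphs of a graph. Murota [11] defined M-convex functions on constant-parity jump systems, thereby unifying valuated matroids [4], valuated delta-matroids [3], and M-convex functions on base polyhedra [9]. Following [7], we write M$^{\rm J}$ and M$^{\rm B}$ when the jump system version and the base polyhedron version have to be told apart.

The basic constructions for these structures are sum and induction. Jump systems are closed under sum [2] and aggregation [5], and M$^{\rm B}$-convex functions are closed under convolution and transformation by networks [9]. Kobayashi, Murota, and Tanaka [7] established the corresponding theorems for M$^{\rm J}$-convex functions. The most general one says that a network with convex arc costs transforms an M$^{\rm J}$-convex function into another one, unless the value $-\infty$ arises. An extension to linking systems is given in [6].

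The difficulty in [7] is concentrated in the aggregation of two variables (Lemma 10 there). The results for sets [5] and the local exchange theorem [11] reduce it to pairs of points at distance four. These are then handled by a case analysis that involves an induction on exchange inequalities, a cycle in an auxiliary digraph, and splitting. Later work, such as [8], [12], [13], quotes the results of [7], and to our knowledge no simpler proof has appeared.

The proof given here uses only the definitions, and it has three steps. The first (Theorem 1) characterizes M$^{\rm J}$-convex functions with nonempty finite effective domain by the connectedness of their minimizers under separable convex perturbations. The second (Lemma 5) shows that, for such a function $f$, the function $\min\{f(z),\,f(z-d)+c\}$ is again M$^{\rm J}$-convex when $d$ is a sum of two signed unit vectors and $c$ is real. The reason is that a unit translation of $f$ moves the minimizers by one unit. The third (Theorem 6) builds a network out of unit arcs and passes to a limit. This gives the network theorem of [7] with no boundedness assumption, and the other operations are special cases (Theorem 7).

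Table 1: Characterizations by minimizers (finite effective domain).

| Functions | Perturbations | Reference |
|---|---|---|
| M$^{\rm B}$-convex functions | linear | Murota (1996) [9] |
| Valuated delta-matroids | linear | Rincón (2012) [14] (see also [13]) |
| M$^{\rm J}$-convex functions | separable convex | This paper |

We close with a remark on the technique and its sources. The closest antecedents of Theorem 1 are listed in Table 1. Murota [13, Section 2.6] showed by an example that minimizers of linear perturbations do not characterize M$^{\rm J}$-convexity, and this is why we use separable convex ones. The potential $p$ in Section 7 is borrowed from the proofs of local exchange theorems [10], [11]. Building up a jump system one edge at a time goes back to [2], and replacing a convex cost by parallel unit arcs is standard [1]. The basic operations, the truncation of unbounded domains, and the relations among the operations in Section 6 follow [7].

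## 2 Definitions and Exchange Axioms

Throughout, $V$ is a finite set. For $x\in\mathbf Z^V$ and $U\subseteq V$ we put $x(U)=\sum_{v\in U}x(v)$. The characteristic vector of $v\in V$ is $\chi_v$, and the vectors $\pm\chi_v$ are called *unit vectors*. We write $[x,y]$ for the smallest integer box containing $x$ and $y$. An *$(x,y)$-increment* is a unit vector $s$ with $x+s\in[x,y]$; this notion depends only on $y-x$.

Functions take values in $\mathbf R\cup\{+\infty\}$ unless they are defined by an infimum. The *effective domain* of $f$ is $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. A function $f$ on $\mathbf Z^V$ is *M$^{\rm J}$-convex*, from now on simply *M-convex*, if it satisfies the following axiom.

**(M$^{\rm J}$-EXC)** For all $x,y\in\operatorname{dom}f$ and every $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

When $\operatorname{dom}f$ is nonempty, it is a constant-parity jump system and this is the definition in [7], [11]. We also admit $f\equiv+\infty$, which spares us provisos about empty domains.

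A function $\phi$ on $\mathbf Z$ is *convex* if $\phi(\xi)+\phi(\eta)\ge\phi(\xi+1)+\phi(\eta-1)$ whenever $\xi<\eta$. Equivalently, $\operatorname{dom}\phi$ is an interval on which the successive differences of $\phi$ are nondecreasing. A function $\phi(x)=\sum_{v\in V}\phi_v(x(v))$ with every $\phi_v$ convex is *separable convex*. Repeated use of the defining inequality in each coordinate gives
$$\phi(x)+\phi(y)\ge\phi(z)+\phi(x+y-z)\qquad(z\in[x,y]).\tag{1}$$

We call a subset of $\mathbf Z^V$ *connected* if any two of its points are joined by a sequence in the set whose consecutive members are at $\ell_1$-distance exactly two. Consider the following condition.

**(CON)** The set $\operatorname{argmin}(f+\phi)$ is connected for every finite-valued separable convex function $\phi$.

**Theorem 1.** *A function $f$ with a nonempty finite effective domain satisfies* (M$^{\rm J}$-EXC) *if and only if it satisfies* (CON).

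The proof, which is independent of Sections 3–6, is given in Section 7.

## 3 Basic Operations

We collect the routine facts that will be needed.

**Lemma 2.** *Each of the following operations preserves M-convexity:*

1. *translating the argument, changing the signs of some coordinates, or adding a constant;*
2. *adding a separable convex function, and in particular setting the function to $+\infty$ outside a box;*
3. *restriction $y\mapsto f(y,\mathbf 0)$ to a subset of the coordinates;*
4. *0-augmentation, which adds new coordinates and takes the value $+\infty$ unless they all vanish;*
5. *forming the direct sum $f_1(x_1)+f_2(x_2)$ of two M-convex functions.*

*Proof.* The axiom is invariant under the operations in 1. For 2, add (1) with $z=x+s+t$ to the exchange inequality. For 3 and 4, note that an exchange does not alter a coordinate in which $x$ and $y$ agree. For 5, apply the axiom to the summand in whose variables $s$ lies. □

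**Lemma 3.** *If M-convex functions $f_1\ge f_2\ge\cdots$ converge pointwise to $f>-\infty$, then $f$ is M-convex.*

*Proof.* Let $x,y\in\operatorname{dom}f$ and let $s$ be an $(x,y)$-increment. For all large $R$ we have $x,y\in\operatorname{dom}f_R$. The axiom for $f_R$ and the inequality $f_R\ge f$ then give
$$f_R(x)+f_R(y)\ge\min_t\{f(x+s+t)+f(y-s-t)\},$$
where $t$ ranges over the finitely many $(x+s,y)$-increments. Let $R\to\infty$. □

## 4 Elementary Convolution

Let $d$ be a sum of two unit vectors, possibly zero, and let $c\in\mathbf R$. The *elementary convolution* of $f$ with $(d,c)$ is
$$g(z)=\min\{f(z),\ f(z-d)+c\}.$$
It describes the effect of one arc of unit capacity and cost $c$. To show that it preserves M-convexity, we first examine how minimizers respond to a translation of $f$.

**Lemma 4.** *Let $f$ be M-convex with a nonempty finite effective domain, and let $\phi$ be finite-valued and separable convex. For $w\in\mathbf Z^V$ put*
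$$P(w)=\operatorname{argmin}_z\{f(z-w)+\phi(z)\}.$$
*If $e$ is a unit vector, then every $x\in P(w)$ is at $\ell_1$-distance one from some point of $P(w+e)$.*

*Proof.* After translating $f$ we may take $w=\mathbf 0$. The set $P(e)$ is nonempty because $\phi$ is finite-valued, so we can choose $z\in P(e)$. We claim that some $(x,z)$-increment $t$ satisfies
$$f(x)+f(z-e)\ge f(z-t)+f(x+t-e).\tag{2}$$
If $e$ is an $(x,z)$-increment, then $t=e$ gives equality. Otherwise $-e$ is an $(x,z-e)$-increment. In that case (M$^{\rm J}$-EXC) for $x$, $z-e$, and $s=-e$ gives (2) with an $(x-e,z-e)$-increment $t$, which is also an $(x,z)$-increment.

By (1) we have $\phi(x)+\phi(z)\ge\phi(z-t)+\phi(x+t)$. Adding this to (2), we obtain
$$[f(x)+\phi(x)]+[f(z-e)+\phi(z)]\ \ge\ [f(z-t)+\phi(z-t)]+[f(x+t-e)+\phi(x+t)].$$
Since $x\in P(\mathbf 0)$, the first bracket on the right is at least the first on the left. Hence the second on the right is at most the second on the left, and $x+t\in P(e)$. □

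**Lemma 5.** *If $f$ is M-convex with a nonempty finite effective domain, then so is every elementary convolution $g$ of $f$.*

*Proof.* Clearly $\operatorname{dom}g$ is nonempty and finite, so by Theorem 1 it is enough to verify (CON) for $g$. In the notation of Lemma 4, $\operatorname{argmin}(g+\phi)$ is one of $P(\mathbf 0)$, $P(d)$, and $P(\mathbf 0)\cup P(d)$. The first two sets are connected, by Theorem 1 applied to $f$ and to its translate. Two applications of Lemma 4 give a point of $P(\mathbf 0)$ and a point of $P(d)$ at distance zero or two. Thus the union is connected as well. □

## 5 Transformation by Networks

Let $G=(V,A;S,T)$ be a finite directed graph with disjoint sets $S,T\subseteq V$ of entrances and exits. Each arc $a\in A$ carries a cost function $\phi_a$ on $\mathbf Z$. For a flow $\xi\in\mathbf Z^A$, let $\partial\xi(v)$ be the total flow leaving $v$ minus the total flow entering $v$. The function *induced* by $G$ from a function $f$ on $\mathbf Z^S$ is
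$$\tilde f(y)=\inf\Big\{f(x)+\sum_{a\in A}\phi_a(\xi(a))\ \Big|\ x\in\mathbf Z^S,\ \xi\in\mathbf Z^A,\ \partial\xi=(x,-y,\mathbf 0)\Big\}\qquad(y\in\mathbf Z^T).$$
Here the three blocks correspond to $S$, $T$, and $V\setminus(S\cup T)$, and $\inf\emptyset=+\infty$. The main theorem of [7] (Theorem 14 there) reads as follows.

**Theorem 6.** *If $f$ is M-convex, every $\phi_a$ is convex, and $\tilde f>-\infty$, then $\tilde f$ is M-convex.*

*Proof.* Suppose first that $f$ and all $\phi_a$ have finite effective domains. We may assume that these are nonempty, since otherwise $\tilde f\equiv+\infty$. Let $F$ be the 0-augmentation of $f$ to $V$. For an arc $a$ from $u$ to $v$ put $d_a=\chi_v-\chi_u$, so that $\partial\xi=-\sum_a\xi(a)d_a$. Define
$$h(z)=\min_{\xi\in\mathbf Z^A}\Big\{F\Big(z-\sum_{a}\xi(a)d_a\Big)+\sum_{a}\phi_a(\xi(a))\Big\}\qquad(z\in\mathbf Z^V).$$
Since $(\mathbf 0,y,\mathbf 0)+\partial\xi=(x,\mathbf 0,\mathbf 0)$ is equivalent to $\partial\xi=(x,-y,\mathbf 0)$, we have $\tilde f(y)=h(\mathbf 0,y,\mathbf 0)$.

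Write $\operatorname{dom}\phi_a=\{l_a,\dots,l_a+k_a\}$ and $c_{a,i}=\phi_a(l_a+i)-\phi_a(l_a+i-1)$ for $1\le i\le k_a$. These differences are nondecreasing in $i$, so for $0\le j\le k_a$,
$$\phi_a(l_a+j)=\phi_a(l_a)+\min\Big\{\sum_{i\in I}c_{a,i}\ \Big|\ I\subseteq\{1,\dots,k_a\},\ |I|=j\Big\}.$$
Consequently $h$ is obtained from the M-convex function $F(z-\sum_a l_ad_a)+\sum_a\phi_a(l_a)$ by one elementary convolution with $(d_a,c_{a,i})$ for each pair $(a,i)$. By Lemma 5, $h$ is M-convex, and by Lemma 2 so is its restriction $\tilde f$.

In the general case, set $f$ to $+\infty$ outside $[-R,R]^S$ and each $\phi_a$ to $+\infty$ outside $[-R,R]$, for $R=1,2,\dots$. By Lemma 2 and the case just treated, the function $\tilde f_R$ induced from these data is M-convex. Every pair $(x,\xi)$ lies within the bounds for large $R$, so $\tilde f_R$ decreases pointwise to $\tilde f$. Lemma 3 completes the proof. □

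## 6 Splitting, Aggregation, and Convolution

The remaining operations of [7] are defined as follows.

- Let $\{U_v\mid v\in V\}$ be a partition of a finite set $U$. The *splitting* of a function $f$ on $\mathbf Z^V$ is the function $y\mapsto f\big((y(U_v))_{v\in V}\big)$ on $\mathbf Z^U$.
- For the same partition, the *aggregation* of a function $f$ on $\mathbf Z^U$ is the function $y\mapsto\inf\{f(x)\mid x(U_v)=y(v)\ (v\in V)\}$ on $\mathbf Z^V$.
- The *convolution* of functions $f_1,f_2$ on $\mathbf Z^V$ is $x\mapsto\inf\{f_1(x_1)+f_2(x_2)\mid x_1+x_2=x\}$.
- Let $V_0,V_1,V_2$ be disjoint, and let $f_i$ be a function on $\mathbf Z^{V_i\cup V_0}$ for $i=1,2$. Their *composition* is $(x_1,x_2)\mapsto\inf\{f_1(x_1,y)+f_2(x_2,y)\mid y\in\mathbf Z^{V_0}\}$.

The next statement comprises Theorems 7 and 11–13 of [7].

**Theorem 7.** *Splitting, aggregation, convolution, and composition of M-convex functions yield M-convex functions, provided the result does not take the value $-\infty$.*

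*Proof.* We apply Theorem 6 with $\phi_a\equiv0$ on every arc. For splitting, take $V$ and $U$ as disjoint sets of entrances and exits, with an arc from $v$ to each element of $U_v$. For aggregation, reverse these arcs and interchange entrances and exits. Convolution is the aggregation of the direct sum in which the two copies of each coordinate form a block.

For composition, place the M-convex function $f_1(x_1,y_1)+f_2(x_2,-y_2)$ on an entrance set made of disjoint copies of $V_1\cup V_0$ and $V_2\cup V_0$. Draw an arc from each copy to its original in $V_0\cup V_1\cup V_2$, and let $V_1\cup V_2$ be the exit set. Conservation of flow on $V_0$ forces $y_1+y_2=\mathbf 0$, so the induced function is the composition. □

## 7 Proof of Theorem 1 for Connected Minimizers

Throughout this section, $\operatorname{dom}f$ is nonempty and finite.

### 7.1 From exchange to connectedness

Let $x\ne y$ be minimizers of $f+\phi$, take any $(x,y)$-increment $s$, and let $t$ be given by (M$^{\rm J}$-EXC). By (1), the exchange inequality also holds for $f+\phi$. Hence $x+s+t$ is a minimizer. It is at distance two from $x$ and is closer to $y$, so induction on $\|x-y\|_1$ proves (CON).

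### 7.2 From connectedness to exchange

Assume (CON). We first note that $\operatorname{argmin}(f+\phi)$ is also connected when $\phi$ is separable convex and $\operatorname{dom}\phi$ is a finite box meeting $\operatorname{dom}f$. Indeed, continue each $\phi_v$ linearly, with slope $-M$ to the left of its interval and slope $M$ to the right. For large $M$ the extension is convex and, as $\operatorname{dom}f$ is finite, the minimizers are unchanged.

Suppose that (M$^{\rm J}$-EXC) fails for $x,y\in\operatorname{dom}f$ and an $(x,y)$-increment $s$. Both conditions are invariant under translations and sign changes, so we may assume $x=\mathbf 0$, $y\ge\mathbf 0$, and $s=\chi_v$. Put
$$K=[\mathbf 0,y-s],\qquad U=\{u\in V\mid (y-s)(u)>0\}.$$
The $(s,y)$-increments are the vectors $\chi_u$ with $u\in U$. For each $u\in U$, the failure of the exchange allows us to choose a real number $p(u)$ with
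$$f(y)-f(y-s-\chi_u)\ <\ p(u)\ <\ f(s+\chi_u)-f(\mathbf 0),\tag{3}$$
where the left end may be $-\infty$ and the right end may be $+\infty$. For $\lambda\in\mathbf R$ define the linear function $q_\lambda(z)=\lambda z(V)-\sum_{u\in U}p(u)z(u)$, and put
$$\alpha(\lambda)=\min_{z\in K}\{f(z)+q_\lambda(z)\},\qquad\beta(\lambda)=\min_{z\in K}\{f(z+s)+q_\lambda(z)\}.$$
Both minima are finite, as the points $z=\mathbf 0$ and $z=y-s$ show. Thus $\alpha$ and $\beta$ are continuous and piecewise linear with finitely many pieces. Away from the breakpoints, the slope of each equals $z(V)$ for every $z$ attaining its minimum.

**Lemma 8.** *If $\lambda$ is a breakpoint of neither $\alpha$ nor $\beta$, then $\beta'(\lambda)-\alpha'(\lambda)\in\{-3,-1,1\}$.*

*Proof.* Let $P,Q\subseteq K$ be the sets on which the minima $\alpha(\lambda)$ and $\beta(\lambda)$ are attained. Consider the two functions
$$q_\lambda(z)-\alpha(\lambda)\quad(z\in K),\qquad\qquad q_\lambda(z-s)-\beta(\lambda)\quad(z\in K+s),$$
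each taken to be $+\infty$ elsewhere. Let $\phi$ be their pointwise minimum. Its effective domain is $K\cup(K+s)=[\mathbf 0,y]$.

On this box, $\phi(z)-q_\lambda(z)$ depends only on $z(v)$. It equals $a=-\alpha(\lambda)$ at $z(v)=0$, equals $b=-\beta(\lambda)-q_\lambda(s)$ at $z(v)=y(v)$, and equals $\min\{a,b\}$ in between. Such a sequence is convex, so $\phi$ is separable convex.

By construction, $f+\phi$ is nonnegative and vanishes exactly on $P\cup(Q+s)$. This set is therefore connected, and there are $z\in P$ and $z'\in Q$ with $\|z'+s-z\|_1\in\{0,2\}$. Hence
$$\beta'(\lambda)+1-\alpha'(\lambda)=(z'+s-z)(V)\in\{-2,0,2\}.\qquad\square$$

By Lemma 8, the function $\gamma(\lambda)=\alpha(\lambda)-\beta(\lambda)+\lambda$ is nondecreasing. We evaluate it at both ends.

For $\lambda$ sufficiently large, $\alpha$ is attained at $\mathbf 0$ and has slope $0$. The slope of $\beta$ is nonnegative, so it is $1$ by Lemma 8. Thus $\beta$ is attained at $\chi_u$ for some $u\in U$, and (3) gives
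$$\gamma(\lambda)=f(\mathbf 0)-f(s+\chi_u)+p(u)<0.$$

For $\lambda$ sufficiently negative, $\beta$ is attained at $y-s$ and has slope $n=(y-s)(V)$. The slope of $\alpha$ is at most $n$, so it is $n-1$ by Lemma 8. Thus $\alpha$ is attained at $y-s-\chi_u$ for some $u\in U$, and (3) gives
$$\gamma(\lambda)=f(y-s-\chi_u)-f(y)+p(u)>0.$$

This contradicts the monotonicity of $\gamma$, and Theorem 1 is proved. □

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] A. Bouchet and W. H. Cunningham, *Delta-matroids, jump systems, and bisubmodular polyhedra*, SIAM J. Discrete Math., 8 (1995), pp. 17–32.

[3] A. W. M. Dress and W. Wenzel, *A greedy-algorithm characterization of valuated Δ-matroids*, Appl. Math. Lett., 4 (1991), pp. 55–58.

[4] A. W. M. Dress and W. Wenzel, *Valuated matroids*, Adv. Math., 93 (1992), pp. 214–250.

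[5] S. N. Kabadi and R. Sridhar, *Δ-matroid and jump system*, J. Appl. Math. Decision Sci., 9 (2005), pp. 95–106.

[6] Y. Kobayashi and K. Murota, *Induction of M-convex functions by linking systems*, Technical Report METR 2006-43, University of Tokyo, 2006.

[7] Y. Kobayashi, K. Murota, and K. Tanaka, *Operations on M-convex functions on jump systems*, SIAM J. Discrete Math., 21 (2007), pp. 107–129. Statement numbers refer to Technical Report METR 2006-13, University of Tokyo.

[8] X. Liu, *Jensen's inequality on parity classes of jump M-convex functions*, arXiv:2610.13965, 2026.

[9] K. Murota, *Convexity and Steinitz's exchange property*, Adv. Math., 124 (1996), pp. 272–311.

[10] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[11] K. Murota, *M-convex functions on jump systems: a general framework for minsquare graph factor problem*, SIAM J. Discrete Math., 20 (2006), pp. 213–226.

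[12] K. Murota, *A note on M-convex functions on jump systems*, arXiv:1907.06209, 2019.

[13] K. Murota, *On basic operations related to network induction of discrete convex functions*, Optim. Methods Softw. (2021); arXiv:2001.03018.

[14] F. Rincón, *Isotropical linear spaces and valuated Delta-matroids*, J. Combin. Theory Ser. A, 119 (2012), pp. 14–32.
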